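\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\DeclareMathOperator{\Ind}{\mathbb{I}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Pb}{\mathbb{P}}

\begin{document}

\title{Load Balancing with Partial Queue Information: A Short Proof of Threshold Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dispatcher that learns a server's backlog only by selecting that server. Chadaga and Modiano modeled this system as a restless multi-arm bandit with finite buffers, Poisson service and no exogenous arrivals. Their main structural theorem concerns the discounted single-arm problem for a blocking queue: it is optimal to probe once the last observation reaches a threshold age, and the threshold is non-decreasing in the observed backlog. Their proof relies on total positivity and on an information inequality from the machine repair literature. We give a short, self-contained proof under the same assumptions. The optimal actions are determined by the signs of functions $z_0,\dots,z_K$, one for each backlog, each of which is the derivative of the next. One induction then gives both the thresholds and their order. The same setup recovers the closed-form Whittle index of the standard finite queue. It also yields one explicit condition for indexability of the blocking queue, which covers the two known cases (buffer size $K\le2$, or discount factor $\beta\le1/2$) and the case of service rate $\mu\ge K-1$. We do not settle indexability of the blocking queue for all parameters.
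\end{abstract}

\section{Introduction}\label{sec:intro}
A dispatcher that feeds parallel servers would like to send work where the backlog is small, but it must communicate with the servers to find out where that is. The join-the-shortest-queue rule \cite{weber} uses every backlog at every decision, and sampling rules \cite{mitz} use a few. Chadaga and Modiano \cite{cm} studied a system in which only the selected server reports its backlog, so that the dispatcher must work from old observations.

This system is a restless multi-arm bandit (RMAB). Whittle's relaxation \cite{whittle} splits it into single-arm problems, in each of which the dispatcher either probes one server or idles for a subsidy. Two server models are analyzed in \cite{cm}. In the standard finite queue, every probe refills the buffer, and the Whittle index has a closed form. In the blocking queue, a probe refills the buffer only if it is empty. The main structural result, \cite[Theorem 3]{cm}, states that this harder model has an optimal threshold policy whose thresholds are ordered by the last observed backlog.

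The proof in \cite{cm} is the only earlier one we know of. It imports a single crossing lemma of Rosenfield \cite{rosenfield}, which rests on total positivity, and an information inequality of Levin \cite{levin}. It then obtains the thresholds from a case analysis of the optimal waiting time, and orders them by a separate argument. Related work treats different models. In \cite{apz}, monotone thresholds are derived when the active action restarts the hidden state from a fixed distribution, which a probe of a blocking queue does not do. In \cite{mkk}, threshold and indexability results are derived for three-state arms under total positivity and further conditions. Indexability is also known for broad classes of arms that restart or have discount factor at most $1/2$; see \cite{am,liu}.

In this paper, we prove the threshold theorem directly, under the assumptions of \cite{cm}: Poisson service and no exogenous arrivals. The only outside result that we use is the Bellman equation. Our contributions are as follows.
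\begin{itemize}
\item Threshold optimality for blocking queues: We observe that the one-step gain from postponing a probe, suitably rescaled, satisfies $z_q'=z_{q-1}$, where $q$ is the last observed backlog. Hence $z_q$ rises until $z_{q-1}$ changes sign, and falls afterwards. This proves at once that the thresholds exist and that they are ordered.
\item The finite queue: We express the subsidy as a sum of postponement gains. The closed-form index of \cite{cm} is this sum, telescoped, so no candidate value function has to be verified.
\item Indexability for blocking queues: We compare the same sum at two subsidies. One argument covers the cases $K\le2$ and $\beta\le1/2$ of \cite{cm}, and also the case $\mu\ge K-1$.
\end{itemize}

Several ingredients are not ours. The reformulation in terms of waiting times, the vector of one-step gains and its sign pattern appear in \cite{cm}. Our direct derivation of that pattern expresses Levin's principle that extra information cannot hurt. The first part of Lemma~\ref{lemma:look} is the one-step look-ahead rule of monotone optimal stopping \cite{crs}. Controlling sign changes through derivatives is the classical argument behind Descartes' rule of signs \cite[Part V]{ps}, which is itself a source of the theory of total positivity \cite{karlin}.

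Section~\ref{sec:prob} recalls the model, and Section~\ref{sec:relaxation} reduces the single-arm problem to the signs of a sequence. Sections~\ref{sec:model1} and~\ref{sec:model2} treat finite and blocking queues, and Section~\ref{sec:conc} concludes. The whole proof of the main theorem, Theorem~\ref{thm:model2}, is in Sections~\ref{sec:relaxation} and~\ref{sec:threshold}.

\section{Problem Formulation}\label{sec:prob}
We use the model of \cite{cm}. Time is slotted, and there are $N$ servers with buffers of size $K\ge1$. In each slot the dispatcher probes one server, sees its backlog $j\in\{0,\dots,K\}$, sends it $A(j)$ jobs and earns the reward $A(j)$. The two server models are
\begin{align*}
A(j)&=K-j &&\text{(Model 1, finite queue)},\\
A(j)&=K\Ind[j=0] &&\text{(Model 2, blocking queue)}.
\end{align*}
Each server then completes as many of its jobs as its offered service in that slot allows. Rewards are discounted by $\beta\in(0,1)$. The following assumption of \cite{cm} is in force throughout.

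\begin{assumption}\label{assump}
The offered service at a server is Poisson with mean $\mu>0$, independently across slots, and there are no exogenous arrivals. The rate $\mu$ may depend on the server.
\end{assumption}

Fix a server, and let $P$ be the transition matrix of its backlog when it is not probed. Let $X_n\sim\text{Poisson}(\mu n)$ be the service offered in $n$ slots, and write $x^+=\max\{x,0\}$. For any vector $f$ indexed by $\{0,\dots,K\}$, the $q$-th entry of $P^nf$ is
\begin{equation}\label{eq:P}
P^nf(q)=\Ex f\big((q-X_n)^+\big).
\end{equation}
The state of the server is $(q,\tau)$, where $q$ is its backlog just after the last probe, including the jobs then sent, and $\tau\ge1$ is the number of slots since that probe.

\section{Lagrangian Relaxation and the Single-Arm Problem}\label{sec:relaxation}
In Whittle's relaxation, each server is controlled separately and earns a subsidy $\gamma$ in every slot in which it is not probed. Subtracting $\gamma$ from the reward of every slot changes no decision. We may therefore let idling earn nothing and charge $\gamma$ for each probe. Let $U$ be the resulting value function; in the notation of \cite{cm}, $U=V_\gamma-\gamma/(1-\beta)$. It is bounded, it is non-increasing in $\gamma$, and it is non-negative because one may idle forever.

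The value of a probe that finds backlog $j$ is
\begin{equation*}
g(j):=A(j)-\gamma+\beta U(j+A(j),1).
\end{equation*}
By standard discounted dynamic programming \cite[Ch.~6]{puterman},
\begin{equation}\label{eq:bellman}
U(q,\tau)=\max\{\beta U(q,\tau+1),\;P^\tau g(q)\},
\end{equation}
and a policy that attains this maximum in every state is optimal. We call
\begin{equation*}
H(q,\tau):=\beta U(q,\tau+1)-P^\tau g(q)
\end{equation*}
the \emph{advantage of idling}. Idling is optimal when $H\ge0$, and probing is optimal when $H\le0$. When we say that two numbers have the same sign, zero counts as a sign of its own.

The arm is \emph{indexable} if the set of states in which idling is optimal grows monotonically from the empty set to the whole state space as $\gamma$ increases. The \emph{Whittle index} of a state is then the least $\gamma$ at which $H=0$ there. For $\gamma\ge K$ no probe earns more than it costs, so idling is optimal everywhere.

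Put $T:=\beta P$. Multiply \eqref{eq:bellman} by $\beta^\tau$ and iterate. Since $\beta^nU(q,n)$ and $T^ng(q)$ both tend to zero, we obtain
\begin{equation}\label{eq:sup}
\beta^\tau U(q,\tau)=\sup_{n\ge\tau}T^ng(q).
\end{equation}
Taking $\tau=1$ and using the definition of $g$ gives
\begin{equation}\label{eq:fixed}
g(q)+\gamma=\sup_{n\ge1}T^ng(q)\qquad\text{if }A(q)=0.
\end{equation}
Finally, let
\begin{equation*}
y:=Tg-g.
\end{equation*}
Then $T^ny(q)=T^{n+1}g(q)-T^ng(q)$ is the gain from postponing the next probe from age $n$ to age $n+1$.

\begin{lemma}\label{lemma:look}
Fix $q$. Suppose that, for all $n\ge1$, $T^ny(q)\le0$ implies $T^{n+1}y(q)<0$. Then $H(q,\tau)$ has the sign of $T^\tau y(q)$ for all $\tau\ge1$. If also $A(q)=0$, then
\begin{equation}\label{eq:price}
\gamma=y(q)+\sum_{n\ge1}\big(T^ny(q)\big)^+.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $F_n=T^ng(q)$. By \eqref{eq:sup}, $\beta^\tau H(q,\tau)=\sup_{n>\tau}F_n-F_\tau$. This is positive if $F_{\tau+1}>F_\tau$. Otherwise $F_n$ is non-increasing from $\tau$ on, and it equals $F_{\tau+1}-F_\tau$. Next, the positive increments of $(F_n)_{n\ge1}$ come first, so its supremum is $F_1$ plus their sum. Substituting this in \eqref{eq:fixed} gives \eqref{eq:price}.
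\end{IEEEproof}

\section{Model 1: Finite Queues}\label{sec:model1}
Here every probe fills the buffer, so, as in \cite{cm}, the states are $(K,\tau)$ for $\tau\ge1$. Let $E(n):=\Ex(K-X_n)^+$ be the mean backlog $n$ slots after a probe, and define
\begin{equation*}
W(\tau):=K-\frac{1-\beta^\tau}{1-\beta}E(\tau-1)+\beta\,\frac{1-\beta^{\tau-1}}{1-\beta}E(\tau).
\end{equation*}
The next two theorems recover \cite[Theorems 1 and 2]{cm}.

\begin{theorem}\label{thm:model1}
In Model 1, under Assumption~\ref{assump}, $W$ increases strictly from $W(1)=0$ to the limit $K$, and $H(K,\tau)$ has the sign of $\gamma-W(\tau+1)$ for every real $\gamma$. Hence, for $0\le\gamma<K$ there is a $\tau^*$ with $W(\tau^*)\le\gamma\le W(\tau^*+1)$, and for any such $\tau^*$ the policy that probes exactly when $\tau\ge\tau^*$ is optimal.
\end{theorem}

The proof, in Appendix~\ref{app:model1}, consists of evaluating \eqref{eq:price}.

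\begin{theorem}
Under Assumption~\ref{assump}, Model 1 is indexable, and the Whittle index of the state $(K,\tau)$ is $W(\tau+1)$.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:model1}, idling is optimal at $(K,\tau)$ if and only if $\gamma\ge W(\tau+1)$, and $0<W(\tau+1)<K$.
\end{IEEEproof}

\section{Model 2: Blocking Finite Queues}\label{sec:model2}
Now $A(0)=K$ and $A(q)=0$ for $q\ge1$, so \eqref{eq:fixed} holds for every $q\ge1$. Unless stated otherwise, $0\le\gamma<K$ in this section.

\subsection{Threshold Optimality}\label{sec:threshold}
We first show that postponing a probe loses value at an empty queue and nowhere else.

\begin{lemma}\label{lemma:sign}
We have $y(0)<0$, and $y(q)\ge0$ for $q\ge1$.
\end{lemma}
\begin{IEEEproof}
We have $g(0)\ge K-\gamma>0$ and $T^ng(0)=\beta^ng(0)$, so $y(0)=-(1-\beta)g(0)<0$. For all $n\ge0$, the inequality $T^ng\le g+\gamma$ holds at the entry $0$ by the same formula, and at the other entries by \eqref{eq:fixed} and $\gamma\ge0$. Applying $T$ gives $T^{n+1}g\le Tg+\beta\gamma$. For $q\ge1$, take the supremum over $n$ and use \eqref{eq:fixed} to get $g(q)+\gamma\le Tg(q)+\beta\gamma$. Thus $y(q)\ge(1-\beta)\gamma\ge0$.
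\end{IEEEproof}

Next we let the age vary continuously. For $s\ge0$, define
\begin{equation*}
z_q(s):=\sum_{k\ge0}y\big((q-k)^+\big)\frac{s^k}{k!}.
\end{equation*}
Writing out the Poisson probabilities in \eqref{eq:P} gives
\begin{equation}\label{eq:z}
T^ny(q)=(\beta e^{-\mu})^n\,z_q(\mu n).
\end{equation}

\begin{proposition}\label{prop:roots}
There are numbers $0=s_0\le s_1\le\dots\le s_K<\infty$ such that $z_q(s)$ has the sign of $s_q-s$ for all $s>0$.
\end{proposition}
\begin{IEEEproof}
We use induction on $q$, starting from $z_0(s)=y(0)e^s<0$. For $q\ge1$, termwise differentiation gives
\begin{equation*}
z_q'=z_{q-1}.
\end{equation*}
So $z_q$ starts at $y(q)\ge0$, increases strictly up to $s_{q-1}$, and decreases strictly afterwards. It is eventually negative, because it differs from $y(0)e^s$ by a polynomial. Hence it has exactly one zero $s_q$ in $[s_{q-1},\infty)$, and it is positive on $(0,s_q)$ and negative on $(s_q,\infty)$.
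\end{IEEEproof}

The main theorem \cite[Theorem 3]{cm} follows at once.

\begin{theorem}\label{thm:model2}
In Model 2, under Assumption~\ref{assump}, let $K\ge1$, $\beta\in(0,1)$ and $0\le\gamma<K$. There are thresholds
\begin{equation*}
1=\tau_0^*\le\tau_1^*\le\dots\le\tau_K^*<\infty
\end{equation*}
such that probing is optimal in the state $(q,\tau)$ if and only if $\tau\ge\tau_q^*$. They are given by $\tau_q^*=\max\{1,\lceil s_q/\mu\rceil\}$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:z} and Proposition~\ref{prop:roots}, $T^ny(q)$ has the sign of $s_q-\mu n$ for all $n\ge1$. So Lemma~\ref{lemma:look} applies, and $H(q,\tau)\le0$ if and only if $\mu\tau\ge s_q$.
\end{IEEEproof}

The other subsidies are degenerate. For $\gamma\ge K$, we may take every threshold to be infinite. For $\gamma\le0$, every threshold is $1$. Indeed, at $\gamma=0$, \eqref{eq:price} and Lemma~\ref{lemma:sign} force $y(q)=0$ for $q\ge1$. Then $z_q(s)<0$ for all $s>0$, and probing is the only optimal action in every state. A negative subsidy only penalizes idling further.

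\subsection{Indexability under an Explicit Condition}
Identity \eqref{eq:price} also shows how the optimal action depends on the subsidy. Define
\begin{equation*}
\rho:=\sum_{n\ge1}\beta^n\,\Pb[1\le X_n\le K-2].
\end{equation*}

\begin{theorem}\label{thm:index}
Under Assumption~\ref{assump}, Model 2 is indexable if $\rho\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:index}. The first two cases of the following corollary are \cite[Theorems 4 and 5]{cm}.

\begin{corollary}
Under Assumption~\ref{assump}, Model 2 is indexable if $K\le2$, if $\beta\le1/2$, or if $\mu\ge K-1$.
\end{corollary}
\begin{IEEEproof}
In the first case $\rho=0$. In the second, $\rho\le\beta/(1-\beta)\le1$. In the third, the probability that a $\text{Poisson}(\mu t)$ variable is at most $K-2$ is non-increasing in $t$, so
\begin{equation*}
\rho\le\int_0^\infty\sum_{k=0}^{K-2}e^{-\mu t}\frac{(\mu t)^k}{k!}\,dt=\frac{K-1}{\mu}\le1.
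\end{equation*}
Theorem~\ref{thm:index} applies in each case.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For Poisson service without exogenous arrivals, we derived the existence and the order of the optimal thresholds for blocking queues from the relation $z_q'=z_{q-1}$. The identity \eqref{eq:price} then gave the Whittle index of the finite queue, and indexability of the blocking queue when $\rho\le1$. Together, these results contain all five theorems of \cite{cm}. The numerical evidence in \cite{cm} suggests that the blocking queue is also indexable when $\rho>1$, but our argument does not decide that case.

\appendices
\section{Proof of Theorem \ref{thm:model1}}\label{app:model1}
In Model 1, $g(j)=g(0)-j$, so $T^ng(K)=\beta^n(g(0)-E(n))$. With $d(n):=E(n)-\beta E(n+1)$ and $\theta:=(1-\beta)g(0)$, this gives
\begin{equation*}
T^ny(K)=\beta^n\big(d(n)-\theta\big).
\end{equation*}
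Let $Q_n=(K-X_n)^+$, and let $D\sim\text{Poisson}(\mu)$ be independent of $(Q_n)$. Then
\begin{equation*}
d(n)=(1-\beta)\Ex Q_n+\beta\Ex\min\{Q_n,D\}.
\end{equation*}
We have $Q_{n+1}\le Q_n$, with strict inequality with positive probability, so $d$ is strictly decreasing. Hence Lemma~\ref{lemma:look} applies with $q=K$. It shows that $H(K,\tau)$ has the sign of $d(\tau)-\theta$, and that $\gamma=\Phi(\theta)$, where
\begin{equation*}
\Phi(x):=d(0)-x+\sum_{n\ge1}\beta^n\big(d(n)-x\big)^+.
\end{equation*}
The function $\Phi$ is strictly decreasing, so $d(\tau)-\theta$ has the sign of $\gamma-\Phi(d(\tau))$. For $\tau\ge0$, telescoping gives
\begin{align*}
\Phi(d(\tau))&=\sum_{n=0}^{\tau}\beta^n\big(d(n)-d(\tau)\big)\\
&=K-\beta^{\tau+1}E(\tau+1)-\frac{1-\beta^{\tau+1}}{1-\beta}\,d(\tau)\\
&=W(\tau+1).
\end{align*}
This proves the claim about the sign of $H$. It also shows that $W(1)=0$ and that $W$ is strictly increasing. Finally, $W(\tau)\to K$ because $E(\tau)\to0$. \hfill\IEEEQED

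\section{Proof of Theorem \ref{thm:index}}\label{app:index}
Idling is optimal nowhere for $\gamma\le0$ and everywhere for $\gamma\ge K$. For $\gamma<K$ it is never optimal when $q=0$. It therefore suffices to take $0\le\gamma_1<\gamma_2<K$ and $q\ge1$, and to rule out that idling is optimal at $(q,\tau)$ for $\gamma_1$ while probing is optimal there for $\gamma_2$.

Let $y_i$ and $c_i$ be the values of $y/|y(0)|$ and $\gamma/|y(0)|$ at $\gamma=\gamma_i$. The number $|y(0)|=(1-\beta)g(0)$ is positive and non-increasing in $\gamma$, so $\delta:=c_2-c_1>0$. By \eqref{eq:price},
\begin{equation}\label{eq:ci}
c_i=y_i(j)+\sum_{n\ge1}\big(T^ny_i(j)\big)^+,\qquad 1\le j\le K.
\end{equation}
Put $\Delta:=y_2-y_1$. Since $\Delta(0)=0$, \eqref{eq:P} gives
\begin{equation}\label{eq:Delta}
T^n\Delta(j)=(\beta e^{-\mu})^n\sum_{k=0}^{j-1}\Delta(j-k)\frac{(\mu n)^k}{k!}.
\end{equation}

We first show by induction that $0\le\Delta(j)\le\delta$ for $1\le j\le K-1$. For any reals $u,v$, we have $u^+-v^+=\lambda(u-v)$ for some $\lambda\in[0,1]$. Subtracting the two equations \eqref{eq:ci} therefore gives
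\begin{equation*}
\delta=\Delta(j)+\sum_{n\ge1}\lambda_nT^n\Delta(j),\qquad\lambda_n\in[0,1].
\end{equation*}
Insert \eqref{eq:Delta} and collect the terms with $k=0$. This gives $\delta=M\Delta(j)+R$, where $M\ge1$ and $R$ is the sum of the terms with $1\le k\le j-1$. Since $j-1\le K-2$, the induction hypothesis gives $0\le R\le\rho\delta\le\delta$ (for $j=1$, $R=0$). Hence $0\le\Delta(j)\le\delta$.

Now suppose that $T^\tau y_1(q)\ge0\ge T^\tau y_2(q)$, which by Lemma~\ref{lemma:look} is the situation to be ruled out. For $j=q$, the sum in \eqref{eq:Delta} is non-decreasing in $n$, because its coefficients with $k\ge1$ are non-negative. It is non-positive at $n=\tau$, so $T^ny_2(q)\le T^ny_1(q)$ for $0\le n\le\tau$. For $n>\tau$, \eqref{eq:z} and Proposition~\ref{prop:roots} give $T^ny_2(q)<0$. Comparing the two equations \eqref{eq:ci} term by term at $j=q$ yields $c_2\le c_1$, a contradiction. \hfill\IEEEQED

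\end{document}
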